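# Separating Two Explicit Inputs with an Invariant Sum-Product Network Costs $2^{n^{\Omega(1)}}$ if Noisy Subspaces Are Hard to Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit permutation group $G\le S_n$ and two explicit binary inputs that no efficient $G$-invariant polynomial tells apart, under cryptographic assumptions. If a random subspace of $\mathbb F_2^r$ is subexponentially hard to detect from linearly many noisy samples, then every $G$-invariant polynomial separating them has circuit size or degree $2^{n^{\Omega(1)}}$. Hardness of low-noise learning parity with noise gives a superpolynomial bound. The circuit may have any depth and need not share weights. Its constants are rational, or real if the generalized Riemann hypothesis (GRH) is also assumed. In contrast, linear size and degree suffice when invariance is required only on binary inputs.

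## 1 Introduction

Invariant polynomials are a standard route to universal networks for a permutation group $G\le S_n$ [1, 2]. Kicki, Ozay and Skrzypczyński [3] sought a tractable architecture of this kind for any given $G$. Their features are

$$\Sigma\Pi(x)=\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}),\tag{1}$$

and direct evaluation takes time proportional to $|G|$. Dym and Gortler [4] showed that $2n+1$ suitable features separate all orbits. The remaining difficulty is therefore the cost of one feature.

The known lower bounds restrict either the features or the computation. Garg et al. [5] proved conditional hardness for *generating* sets of invariants of connected groups, and left separating invariants open. *Symmetric* circuits, whose gates are permuted by the group, have the power of the Weisfeiler–Leman test [6, 7], so small ones fail on the graphs of Cai, Fürer and Immerman (CFI) [8]. Hardness of homomorphism counting applies to invariants of *low degree* [9]. At high degree the expansion into homomorphism polynomials is no longer unique [10]. None of these results excludes a deep, asymmetric network whose output is invariant through cancellation.

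As an example, place a block of at most 32 nodes at each site of a square grid, and let $G$ permute each block independently. The input lists the weights between neighboring blocks. Two CFI graphs padded with isolated nodes are such inputs. A single product of local polynomials distinguishes them and is invariant on all binary inputs.

We show, under the assumptions of Section 2, that no efficient polynomial can distinguish them while being invariant on all *real* inputs. This holds even for a network designed for this one pair. The bound applies to every connected base graph with degrees between 2 and a constant, and it grows with the treewidth.

## 2 Our Lower Bound for G-invariant Sum-Product Networks

A *sum-product network* is an arithmetic circuit with binary sum and product gates and rational constants. Its *size* is the number of gates plus the bit length of the constants. Its *cost* is its size plus the degree of its output $P$. It is $G$-invariant if $P(gx)=P(x)$ for all $g\in G$ and $x\in\mathbb R^n$. Nothing is required of the internal gates.

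First, we define the group. Fix a constant $\Delta$, and let $K$ be a connected graph whose degrees lie between $2$ and $\Delta$. Give each vertex $v$ a block $B_v$ of $2^{\deg v+1}$ nodes. An input assigns a real weight $x_{aa'}$ to each pair $a\in B_v$, $a'\in B_{v'}$ with $vv'\in E(K)$. There are $n=\Theta(|V(K)|)$ weights, and they are permuted by

$$G=\prod_{v}\mathrm{Sym}(B_v)\le S_n .$$

Second, we define the inputs, using the form of the CFI construction in [11]. Let $E(v)$ be the set of edges at $v$, and choose *charges* $\beta_v\in\mathbb F_2$. Label a quarter of $B_v$ by the pairs

$$(v,\alpha),\qquad \alpha\in\mathbb F_2^{E(v)},\quad \textstyle\sum_e\alpha_e=\beta_v .$$

For $e=vv'$, give weight 1 to the pair $(v,\alpha),(v',\alpha')$ when $\alpha_e=\alpha'_e$. All other weights are 0.

Flipping $\alpha_e$ at both ends of an edge changes two charges. Hence the $G$-orbit of this input depends only on $\theta=\sum_v\beta_v$. We write $X_\theta$ for a representative.

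Last, we state the two assumptions.

**Assumption 1 (noisy subspaces).** There is $\delta\in(0,1)$ such that the following holds for all large $r$ and all $d$ with $r/2+r^{1-\delta}\le d\le r$. Let $W\le\mathbb F_2^r$ be a uniformly random subspace of dimension $d$. Draw $3r$ independent samples, each uniform in $W$ with probability $1/2$ and uniform in $\mathbb F_2^r$ otherwise. No Boolean circuit of size $2^{r^\delta}$ distinguishes them from uniform vectors with advantage above $2^{-r^\delta}$.

This is the problem of learning a subspace with noise [12], in a regime with few samples. It is also a decision form of decoding random interleaved codes [13]. When $d$ is well below $r/2$, a rank test on $r$ samples finds the subspace, as in [14]. In our range, $r$ samples contain more than $d$ points of $W$ with probability only $\exp(-\Omega(r^{1-2\delta}))$. The polynomial lifting algorithm of [15] passes the rank threshold, but uses at least quadratically many samples.

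We know no attack on Assumption 1. It is less studied than the next assumption, and we do not know how to derive it from that one.

**Assumption 2 (low-noise LPN; see [16, 17]).** Fix any $\eta\in(0,1)$. Let $A\in\mathbb F_2^{m\times20m}$ and $s\in\mathbb F_2^m$ be uniform. Let $e$ have independent Bernoulli($p$) entries, where $m^{\eta-1}\le p\le1/2$. Circuits of polynomial size distinguish $(A,sA+e)$ from uniform only with negligible advantage.

Our main result is proved in the supplementary material.

**Proposition 1.** *Let $K$ have treewidth $k$, and let $P$ be a $G$-invariant sum-product network with $P(X_0)\ne P(X_1)$.*

*(a) Under Assumption 1, there is a constant $c>0$ such that $P$ has cost at least $2^{k^c}$ for all large $k$.*

*(b) Under Assumption 2, $P$ has cost $k^{\omega(1)}$.*

*If GRH is also assumed, both bounds hold with arbitrary real constants, each counted as one gate.*

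Thus, if all features of a model $f_{out}(P_1,\dots,P_{n_{mid}})$ are invariant and cheaper than these bounds, the model cannot give $X_0$ and $X_1$ different labels. This is so for every $n_{mid}$ and every $f_{out}$.

The proof turns $P$ into a score for linear systems over $\mathbb F_2$ with weighted unknowns. The score is obtained from an order of vanishing, so it is concave in the weights. We then hide a chain of subspaces in the system. If two adjacent subspaces cannot be told apart, we can move weight from one to the other without noticeably raising the score. Each move doubles the relevant weight, so $t$ moves force a degree of order $2^t$.

## 3 Comparative Analysis

### 3.1 Compared Models

The following upper bounds are unconditional.

**Proposition 2.** *The inputs $X_0$ and $X_1$ are separated by each of the following.*

*(i) A multiple of one channel of (1), computed at cost $2^{O(k)}n$.*

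*(ii) A sum-product network of cost $O(n)$ that is $G$-invariant on $\{0,1\}^n$.*

*(iii) A network with $O(n)$ gates that is $G$-invariant on $\mathbb R^n$ and uses sums, products and one $C^\infty$ bump function.*

| Gates | Invariant on | Upper bound | Lower bound under Assumption 1 |
|---|---|---|---|
| sum, product | $\{0,1\}^n$ | cost $O(n)$ | – |
| sum, product, bump | $\mathbb R^n$ | $O(n)$ gates | – |
| sum, product | $\mathbb R^n$ | cost $2^{O(k)}n$ | cost $2^{k^c}$ |

*Table 1: Resources for separating $X_0$ from $X_1$.*

The first two rows show that the classification task is easy. The hardness comes from combining polynomial features with exact invariance. Under Assumption 1, invariant polynomials separate the pair at quasi-polynomial cost if and only if the treewidth is polylogarithmic in $n$.

### 3.2 Results for Graph Networks

**Corollary 1.** *For all large $\nu$ there are two explicit non-isomorphic simple graphs on $\nu$ nodes with the following property. Every sum-product network that is $S_\nu$-invariant on real-weighted graphs and separates them has cost $2^{\nu^{\Omega(1)}}$ under Assumption 1, and cost $\nu^{\omega(1)}$ under Assumption 2.*

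*Proof.* Let $K$ be the $k\times k$ grid with $k=\lfloor\sqrt{\nu/32}\rfloor$, which has treewidth $k$. Pad $X_0$ and $X_1$ to $\nu$ nodes. They are non-isomorphic [11]. Setting all weights outside neighboring blocks to zero turns an $S_\nu$-invariant network into a $G$-invariant one. ∎

A circuit of depth $h$ has degree at most $2^h$. So under Assumption 1, such a network needs depth $\nu^{\Omega(1)}$ if its size is polynomial.

### 3.3 Results for Smooth Activations

A *smooth network* has sum and product gates, real constants, and univariate gates that are $C^\infty$ near the value of their argument at $x=0$. This covers tanh, GELU and softmax attention.

**Corollary 2.** *Assume GRH and Assumption 1. Let $k$ be large and put $D=\lfloor2^{k^c/5}\rfloor$. Every $G$-invariant smooth network $F$ with at most $D$ gates satisfies*

$$F(\tau X_0)-F(\tau X_1)=O(\tau^{D+1})\qquad(\tau\to0).$$

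*Proof.* The homogeneous Taylor components of $F$ at $0$ are invariant, because $G$ acts linearly. Compute those of degree at most $D$ gate by gate. A product takes $O(D^2)$ operations, and a univariate gate takes $O(D^3)$ by Horner's rule. Each component therefore has cost $O(D^4)<2^{k^c}$. By Proposition 1, it agrees on $X_0$ and $X_1$. ∎

## 4 Conclusion

Under either assumption, exactly invariant polynomial features of polynomial size and degree cannot be universal for every permutation group. They already fail on one explicit pair, for a direct product of symmetric groups of bounded degree. Under Assumption 1, the dependence on treewidth in Proposition 2(i) is optimal up to a polynomial in the exponent.

An unconditional proof for arbitrary constants would separate VP from VNP, since the polynomial in Proposition 2(i) lies in VNP. Our cost includes the degree, so the case of small circuits of unrestricted degree remains open.

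## References

[1] D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306.

[2] H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML 2019.

[3] P. Kicki, M. Ozay, P. Skrzypczyński. A new neural network architecture invariant to the action of symmetry subgroups. arXiv:2012.06452.

[4] N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[5] A. Garg, C. Ikenmeyer, V. Makam, R. Oliveira, M. Walter, A. Wigderson. Search problems in algebraic complexity, GCT, and hardness of generators for invariant rings. arXiv:1910.01251.

[6] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. ICALP 2020.

[7] J. Grochow, J. Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

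[9] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.

[10] P. Dwivedi, B. Pago, T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343.

[11] D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[12] Y. Dodis, Y. Kalai, S. Lovett. On cryptography with auxiliary input. STOC 2009.

[13] A. Porwal, L. Holzbaur, H. Liu, J. Renner, A. Wachter-Zeh, V. Weger. Interleaved Prange: a new generic decoder for interleaved codes. arXiv:2205.14068.

[14] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[15] A. Chen, A. De, A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. arXiv:2010.02841.

[16] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

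[17] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT 2019.

[18] J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. J. Combin. Theory B 146, 2021.

[19] P. Bürgisser. Cook's versus Valiant's hypothesis. Theoret. Comput. Sci. 235, 2000.

## 5 Supplementary Material

We first construct the score. We then prove Proposition 1, and finally Proposition 2.

### 5.1 From a Network to a Concave Score

We use two known theorems. The second is needed only for real constants.

**Theorem 1 ([18]).** *There are constants $c_1,c_2$ such that every graph of treewidth at least $c_1N^9\log^{c_2}N$ has the $N\times N$ grid as a minor.*

**Theorem 2 ([19]).** *Assume GRH. Consider finitely many integer polynomials in $s$ variables with a common complex zero. Suppose each has degree at most $d$, where $d\ge s$, and coefficient $\ell_1$-norm at most $h$. Then they have a common zero in $\mathbb F_q$ for at least $\pi(x)/d^{O(s)}-\sqrt x\log(hx)$ primes $q\le x$.*

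Fix $P$ as in Proposition 1, with $k$ large, and let $N\le k^{1/10}$. By Theorem 1 and connectivity, $V(K)$ can be partitioned into connected *cells* $C_{ij}$, $1\le i,j\le N$, such that cells adjacent in the grid are joined by an edge. Designate one such edge for each adjacent pair, and choose a root vertex in each cell.

Given $H\in\mathbb F_2^{N\times N}$ and $b\in\mathbb F_2^N$, we build two weighted inputs $A^0(y)$ and $A^1(y)$.

*States.* Each cell $C=C_{ij}$ has four states $s=(\lambda,\mu)\in\mathbb F_2^2$. Put $\mu^+=\mu+\lambda H_{ij}$. One may read $\lambda$ as a multiplier for row $i$, and $\mu$ as a partial sum in column $j$. Each state has a variable $y_{C,s}$, which is fixed to zero if $i=1$ and $\mu=1$. We call $y_{C,s}$ an *exit variable of column $j$* if $i=N$ and $\mu^+=1$.

*Nodes.* For $v\in C_{ij}$, put $\beta^\theta_{v,s}=\theta\lambda b_i$ if $j=N$ and $v$ is the root, and $\beta^\theta_{v,s}=0$ otherwise. In $A^\theta$, label $B_v$ by the triples $(v,s,\alpha)$ with $\sum_e\alpha_e=\beta^\theta_{v,s}$. To do so, identify $B_v$ with $\mathbb F_2^2\times\mathbb F_2^{\deg v-1}$ and let the charge determine the last entry of $\alpha$.

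*Weights.* Let $e=vv'$ with $v\in C$ and $v'\in C'$. States $s,s'$ are *compatible on $e$* according to these rules:

- If $C=C'$, we require $s=s'$.
- If $e$ is a designated horizontal edge, we require $\lambda=\lambda'$.
- If $e$ is a designated vertical edge with $C'$ below $C$, we require $\mu'=\mu^+$.
- On any other edge there is no requirement.

The weight between $(v,s,\alpha)$ and $(v',s',\alpha')$ is $y_{C,s}\,y_{C',s'}$ if the states are compatible and $\alpha_e=\alpha'_e$. Otherwise it is 0. Define

$$Q_{H,b}(y)=P(A^0(y))-P(A^1(y)),\qquad \deg Q_{H,b}\le2\deg P .$$

**Lemma 3.** *(i) If $Hz=b$, then every monomial of $Q_{H,b}$ contains an exit variable of a column $j$ with $z_j=1$.*

*(ii) If $\lambda\in\mathbb F_2^N$ and $\lambda^{\mathsf T}b=1$, then $Q_{H,b}$ has a monomial whose exit variables all belong to columns $j$ with $(\lambda^{\mathsf T}H)_j=1$.*

*Proof.* (i) Set to zero the exit variables of all columns with $z_j=1$. It suffices to find $g\in G$ with $gA^0=A^1$, since $Q_{H,b}$ then vanishes identically. States whose variable is zero give isolated nodes in both inputs, so we consider only the other states.

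Put $\pi_{ij}=\sum_{j'\le j}H_{ij'}z_{j'}$. For a remaining state $(\lambda,\mu)$ of $C_{ij}$, assign to its left, right, upper and lower designated edges the respective *flips*

$$\lambda\pi_{i,j-1},\qquad\lambda\pi_{ij},\qquad\mu z_j,\qquad\mu^+z_j .\tag{2}$$

Assign flip 0 to all other edges leaving the cell.

The four values in (2) sum to zero. On the left, upper and lower boundaries of the grid, the value of the missing edge is zero. On the right boundary it is $\lambda b_i$. Hence the flips on edges leaving the cell sum to $\sum_{v\in C_{ij}}\beta^1_{v,s}$. Since the cell is connected, we can choose flips on its internal edges so that the flips at each vertex $v$ sum to $\beta^1_{v,s}$.

Let $g$ add these flips to $\alpha$ in each node $(v,s,\alpha)$. It maps the labels of $A^0$ to those of $A^1$ within each block. Compatible states assign the same flip to their common edge, so $g$ preserves all weights.

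(ii) In $C_{ij}$ select the state $(\lambda_i,\sum_{i'<i}\lambda_{i'}H_{i'j})$. Set the selected variables to 1 and all others to 0. The selected states are compatible, and their total charge in $A^\theta$ is $\theta\lambda^{\mathsf T}b=\theta$. So $A^\theta$ lies in the orbit of $X_\theta$, and $Q_{H,b}$ takes the value $P(X_0)-P(X_1)\neq0$.

Some monomial therefore uses only selected variables. The selected variable of $C_{Nj}$ is an exit variable exactly when $(\lambda^{\mathsf T}H)_j=1$. ∎

We next pass to the least weight of a monomial, the standard tropicalization of a polynomial. Low-degree monomials of invariants are also the source of hardness in [5].

Call a $[0,1]$-valued function *computed within $\varepsilon$* by a randomized Boolean circuit if the acceptance probability is always within $\varepsilon$ of its value. Solution sets of linear systems are given to circuits by their equations.

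**Lemma 4.** *Let $P$ have cost at most $S$, where $S\ge N$, and let $L\ge8S$ be an integer. For each solution set $Z\subseteq\mathbb F_2^N$ of a linear system, there is a concave, nondecreasing $C^1$ function $\rho_Z:[0,\infty)^N\to[0,1]$ with these properties.*

1. *$\rho_Z(Lz)=1$ for every $z\in Z$, read as a vector in $\{0,1\}^N$.*
2. *$\rho_Z(w)\le1/2$ if every $z\in Z$ has a coordinate $j$ with $z_j=1$ and $w_j\le1$.*
3. *At integer points $w\in[0,L]^N$, the values $\rho_Z(w)$ and $\partial_j\rho_Z(w)$ lie in $[0,1]$. They are computed within $\varepsilon$ from $(Z,w)$ by circuits of size $(L/\varepsilon)^{O(1)}$.*

*Proof.* Represent $Z$ by its reduced row echelon system $(H,b)$, padded to $N$ rows. Use the equation $0=1$ if $Z$ is empty. For a monomial $\mathfrak m$, let $\deg_j\mathfrak m$ be its degree in the exit variables of column $j$. Put

$$\rho^0(w)=\min\Big\{1,\ \min_{\mathfrak m\text{ in }Q_{H,b}}\frac1L\sum_jw_j\deg_j\mathfrak m\Big\},\qquad\rho_Z(w)=\mathbb E\,\rho^0(w+\xi),$$

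where $\xi$ is uniform in $[0,1]^N$. If $Q_{H,b}=0$, then $\rho^0=1$.

Both functions are concave and nondecreasing. Moreover,

$$\partial_j\rho_Z(w)=\mathbb E\big[\rho^0(w+\xi)|_{\xi_j=1}-\rho^0(w+\xi)|_{\xi_j=0}\big],\tag{3}$$

which is continuous and lies in $[0,1]$.

Property 1 follows from Lemma 3(i).

Under the hypothesis of property 2, $b$ is outside the span of the columns with $w_j>1$. Some $\lambda$ therefore annihilates these columns and has $\lambda^{\mathsf T}b=1$. Lemma 3(ii) gives a monomial of degree at most $2S$ whose exit variables have $w_j+\xi_j\le2$. Hence $\rho_Z(w)\le4S/L\le1/2$.

For property 3, we first replace the constants of $P$ by elements of a prime field without changing which monomials occur in any $Q_{H,b}$. Over all $(H,b)$, there are $2^{S^{O(1)}}$ formal coefficients. Each is an integer polynomial in the constants, with degree and logarithmic $\ell_1$-norm $2^{O(S)}$. We need a prime $q\ge100S/\varepsilon$ with $(S+\log(1/\varepsilon))^{O(1)}$ bits.

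- For rational constants, only $2^{S^{O(1)}}$ primes divide a denominator of a constant or the numerator of a nonzero coefficient. Choose $q$ outside this set.
- For real constants, require that the zero coefficients vanish and that the product of the nonzero ones, times a new variable, equals 1. This system has a complex solution, so Theorem 2 supplies $q$ and the new constants.

These data are hardwired.

Let $T$ be a power of two of order $100/\varepsilon$, and suppose $Tw$ is integral. Substitute $\zeta\tau^{Tw_j}$ for each exit variable of column $j$, and $\zeta$ for every other free variable. Here each variable receives its own uniform $\zeta\in\mathbb F_q$. Evaluate $Q_{H,b}$ in $\mathbb F_q[\tau]/(\tau^{TL})$. The network reads at most $S$ weights, each determined by two variables and $O(1)$ entries of $(H,b)$. The evaluation thus takes $(L/\varepsilon)^{O(1)}$ Boolean gates.

By the Schwartz–Zippel lemma, the order of the result in $\tau$, capped at $TL$, equals $TL\rho^0(w)$ except with probability $2S/q$. Rounding $\xi$ to multiples of $1/T$ changes $\rho^0$ by at most $1/T$. Sampling $\xi$ and accepting with the computed probability proves property 3, using (3) for the derivatives. ∎

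### 5.2 Proposition 1 and its Proof

*Proof of part (a).* Let $\mathcal U_W$ and $\mathcal U$ be the uniform distributions on $W$ and $\mathbb F_2^r$, and let $\mathcal M$ be their equal mixture. We need one consequence of Assumption 1:

> $(*)$ Take at most $3r-2$ samples from $\mathcal M$ and two more samples, each from a prescribed one of $\mathcal U_W$ and $\mathcal U$. Circuits of size $2^{r^\delta}$ distinguish the result from uniform with advantage at most $9\cdot2^{-r^\delta}$.

To see this, substitute $\mathcal U_W=2\mathcal M-\mathcal U$. The result is a signed combination of distributions covered by the assumption. Its coefficients sum to 1, and their absolute values sum to at most 9.

Choose

$$R=\lfloor k^{1/20}\rfloor,\qquad t=\lfloor R^{\delta/2}\rfloor,\qquad N=2R(t+1),\qquad L=2^t .$$

Suppose that $P$ has cost at most $L/8$. For large $k$, Lemma 4 applies. Write $\rho_{H,b}$ for the score of $\{z:Hz=b\}$.

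*The random system.* Put $\sigma=\lceil(3R)^{1-\delta}\rceil$ and $d_i=R+2\sigma(t+1-i)$ for $1\le i\le t+1$. For large $k$ we have $R\le d_i\le1.1R$. Choose a uniformly random chain

$$0=V_0\subset V_1\subset\dots\subset V_{t+1}\subseteq\mathbb F_2^N,\qquad\dim V_i/V_{i-1}=d_i .$$

Independently for each column $j$ of $H$, choose a uniform label $\kappa_j\in\{1,\dots,t+1\}$ and draw the column uniformly from $V_{\kappa_j}$. Draw $b_i$ uniformly from $V_i$. For $0\le i\le t$, define

$$w^{(i)}_j=\begin{cases}2^{\,t-\min(\kappa_j,i)}&\text{if }\kappa_j\le i+1,\\0&\text{otherwise,}\end{cases}\qquad a_i=\mathbb E\,\rho_{H,b_{i+1}}(w^{(i)}).$$

*The two ends.* With probability $1-o(1)$, there are at least $1.5R$ columns of label 1 and they span $V_1$. Then $Hz=b_1$ has a solution with $Lz\le w^{(0)}$. Property 1 and monotonicity give $a_0=1-o(1)$.

With probability $1-o(1)$, we have $b_{t+1}\notin V_{t-1}$. Then every solution of $Hz=b_{t+1}$ uses a column of label $t$ or $t+1$, and these have weight 1 in $w^{(t)}$. Property 2 gives $a_t\le1/2+o(1)$.

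*One step.* Fix $1\le i\le t$. Let $I$ be the set of columns with label $i$ or $i+1$. Put $\chi_j=1$ for label $i$, $\chi_j=-1$ for label $i+1$, and $\chi_j=0$ otherwise. Then $w^{(i-1)}=w^{(i)}+2^{t-i}\chi$, so concavity gives

$$a_{i-1}\le\mathbb E\,\rho_{H,b_i}(w^{(i)})+2^{t-i}\,\mathbb E\sum_{j\in I}\chi_j\,\partial_j\rho_{H,b_i}(w^{(i)}).\tag{4}$$

Condition on $I$, on all subspaces except $V_i$, and on the labels and values of the columns outside $I$. This fixes $w^{(i)}$, because labels $i$ and $i+1$ have equal weight in it.

Now $W=V_i/V_{i-1}$ is a uniformly random subspace of $V_{i+1}/V_{i-1}$. The latter has dimension $r=d_i+d_{i+1}$, and

$$\dim W=r/2+\sigma\ge r/2+r^{1-\delta}.$$

Modulo $V_{i-1}$, the columns in $I$ are independent samples from $\mathcal M$. A distinguisher can recreate them by choosing uniform lifts. Except with probability $e^{-\Omega(R)}$, we have $|I|\le5R\le3r-2$.

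Use property 3 with $\varepsilon=L^{-2}$. The resulting distinguishers have size $2^{O(t)}$, which is below $2^{r^\delta}$. We apply $(*)$ in two ways.

- Replacing $b_i$ by $b_{i+1}$ changes one extra sample from $\mathcal U_W$ to $\mathcal U$. So the first term in (4) is $a_i+O(L^{-2})$.
- For $j\in I$, treat $b_i$ and column $j$ as the two extra samples. The expectation of $\chi_j\partial_j\rho$ is half the difference between the expectations of $\partial_j\rho$ when this column comes from $\mathcal U_W$ and from $\mathcal U$. It is therefore $O(L^{-2})$.

The event $|I|>5R$ contributes at most $LNe^{-\Omega(R)}$. Thus (4) yields $a_{i-1}\le a_i+O(N/L)$, and summing over $i$ gives

$$1-o(1)=a_0\le a_t+O(tN/L)\le1/2+o(1).$$

This is a contradiction. The cost therefore exceeds $2^{t-3}$, which proves (a) with $c=\delta/50$. ∎

For part (b), we hide sparse vectors both among the equations and among the solutions. Planting such vectors in random codes goes back to Alekhnovich [16].

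Let $N\to\infty$ along a sequence, with $L=N^{O(1)}$. A *score of order $M$ and level $\ell$* is a family of concave, nondecreasing functions $\rho_Z:[0,\infty)^M\to[0,1]$, indexed by solution sets $Z\subseteq\mathbb F_2^M$, such that:

- $\rho_Z(\ell z)\ge1-o(1)$, uniformly over $Z$ and $z\in Z$;
- property 2 of Lemma 4 holds;
- its values at integer points of $[0,L]^M$ are computed within $\varepsilon$ in size $(N/\varepsilon)^{O(1)}$.

**Lemma 5.** *Suppose Assumption 2 holds. Fix $\eta\in(0,1)$, put $\gamma=\lfloor N^{1/5}\rfloor$, and let $\sqrt N\le M\le N$. Let $\ell$ be a positive integer with $\gamma\ell\le L$. A score of order $M$ and level $\gamma\ell$ yields a score of order $M'=\lfloor M^{1-\eta}/20\rfloor$ and level $\ell$.*

*Proof.* Let $F$ be an $M'\times M$ matrix with independent Bernoulli($M^{\eta-1}$) entries. Let $U$ be a uniform $\lfloor M/2\rfloor\times M$ matrix. Define

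$$\tilde Z=\{u:Fu\in Z,\ Uu=0\},\qquad\tilde w_j=\min\big(\{\ell\}\cup\{w_i:F_{ij}=1\}\big),$$

and put $\rho'_Z(w)=\mathbb E\,\rho_{\tilde Z}(\tilde w)$.

Each $\tilde w_j$ is concave and nondecreasing in $w$, so $\rho'_Z$ is too. It is computed by sampling $F$ and $U$. Property 2 is inherited: if $(Fu)_i=1$ and $w_i\le1$, then some $j$ has $u_j=F_{ij}=1$, and hence $\tilde w_j\le1$.

It remains to treat $w=\ell z$ for $z\in Z$. Condition on the rows $F_i$ with $z_i=0$, and let $J$ be the set of columns on which they all vanish. Then $\tilde w=\ell\mathbf 1_J$. Each column lies outside $J$ independently with probability at most $1/20$, so $|J|\ge0.9M$ with probability $1-o(1)$.

Put $m=\lceil M/20\rceil$. Assumption 2 extends to fewer columns by deletion, and to polynomially many words with the same matrix by a hybrid argument. We make three changes, each of which alters $\mathbb E\,\rho_{\tilde Z}(\ell\mathbf 1_J)$ by $o(1)$.

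First, apply row operations to $U$ that depend only on its columns outside $J$, so that at least $m$ rows vanish there. The restriction of $U$ to $J$ stays uniform. Let $A$ be the restriction to $J$ of $m$ such rows. Adding combinations of these rows to $F_i$ does not change $\tilde Z$. By Assumption 2, we may therefore replace $F_i|_J$ by a uniform vector for every $i$ with $z_i=1$.

Let $Y$ consist of these new vectors and the rows of $U|_J$. It is a uniform matrix with at most $0.55M$ rows. Let $f$ be 1 on the former rows and 0 on the latter. Every $u$ supported in $J$ with $Yu=f$ satisfies $Fu=z$ and $Uu=0$, so it lies in $\tilde Z$.

Second, generate $Y$ differently. Draw a uniform $m\times|J|$ matrix $A'$ and uniform $u_1,\dots,u_m\in\mathbb F_2^J$. Then draw $Y$ uniformly subject to $YA'^{\mathsf T}=0$ and $Yu_h=f$ for all $h$. If the $2m$ vectors drawn are dependent, choose $Y$ arbitrarily.

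Since $0.55M+2m\le|J|-0.2M$, these vectors are independent and $Y$ has full row rank with probability $1-o(1)$. Conditioned on this event, the law of $Y$ is invariant under $\mathrm{GL}(\mathbb F_2^J)$, so it is uniform among full-rank matrices. Thus $Y$ is within $o(1)$ of uniform in total variation.

Third, use Assumption 2 to replace each $u_h$ by $s_hA'+e_h$, with noise rate $M^{-1/2}$. Linear independence still holds with probability $1-o(1)$, since it is efficiently testable. Then $Ye_h=f$, so every $e_h$ lies in $\tilde Z$.

By a Chernoff bound, with probability $1-o(1)$ all coordinates of the real vector $\frac1m\sum_he_h$ are at most $2M^{-1/2}\le1/\gamma$. Monotonicity and concavity now give

$$\rho_{\tilde Z}(\ell\mathbf 1_J)\ge\frac1m\sum_{h=1}^m\rho_{\tilde Z}(\gamma\ell e_h)\ge1-o(1).\qquad∎$$

*Proof of part (b).* Suppose the cost is $k^{O(1)}$ along a sequence with $k\to\infty$. Put $N=\lfloor k^{1/10}\rfloor$. Choose a constant $t$ so large that Lemma 4 applies with $L=\gamma^t$. It gives a score of order $N$ and level $\gamma^t$.

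Apply Lemma 5 $t$ times with $\eta=1/(3t)$. All orders remain above $\sqrt N$, because $(1-\eta)^t\ge2/3$. We obtain a score of level 1. For $z\ne0$ and $Z=\{z\}$, it satisfies both $\rho_Z(z)\ge1-o(1)$ and $\rho_Z(z)\le1/2$, a contradiction. ∎

Both parts use $P$ only through Lemma 4, so they extend to real constants under GRH.

### 5.3 Computational Efficiency Analysis

*Proof of Proposition 2.* (i) Choose one node in each block. In (1), let $\phi_j$ be the identity on the weights between chosen nodes, and the constant 1 on all other weights. Up to a positive factor, the result is

$$\sum_{(a_v)\in\prod_vB_v}\ \prod_{vv'\in E(K)}x_{a_va_{v'}}.$$

A nonzero term at $X_\theta$ is an assignment of bits to the edges of $K$ whose sum at each $v$ is $\beta_v$. Such an assignment exists exactly when $\theta=0$. The degree is $|E(K)|$, and dynamic programming over a tree decomposition uses $2^{O(k)}n$ gates.

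(ii) Call a binary input *regular at* $e=vv'$ if its graph between $B_v$ and $B_{v'}$ consists of two nontrivial complete bipartite components and isolated nodes. Name the components 0 and 1 by a fixed rule that depends only on this graph. Put $f_v=(-1)^\beta$ if all of the following hold, and $f_v=0$ otherwise:

- The input is regular at every edge in $E(v)$.
- Each node of $B_v$ is isolated for all of these edges or for none.
- The vectors of component names of the non-isolated nodes list each vector of parity $\beta$ exactly once.

An element of $G$ preserves whether $f_v$ is zero. It may exchange the two names on an edge, which changes the signs at both ends. Hence $f=\prod_vf_v$ is invariant on binary inputs, and $f(X_\theta)=(-1)^\theta$. Each $f_v$ depends on $O(1)$ bits, so the product of their multilinear extensions has cost $O(n)$.

(iii) Let $\psi$ be smooth and supported in $(-1/3,1/3)$, with $\psi(0)=1$. Replace $f_v$ by $\sum_af_v(a)\prod_j\psi(x_j-a_j)$, where $a$ ranges over the binary values of its arguments. The product over $v$ becomes

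$$f(\bar x)\prod_{j=1}^n\psi(x_j-\bar x_j)^2,$$

where $\bar x$ is a nearest binary vector to $x$. This is invariant on $\mathbb R^n$ and equals $(-1)^\theta$ at $X_\theta$. ∎

The isolated nodes cannot in general be dropped from Proposition 1. Let $K$ be obtained from another graph by subdividing each edge $e$, and remove the padding. The block at the new vertex then has two nodes $e^0,e^1$. Taking $v$ over the original vertices, the polynomial

$$\prod_v\sum_{a\in B_v}\prod_{e\ni v}(x_{ae^0}-x_{ae^1})$$

is invariant, has linear cost, and takes opposite nonzero values on the two CFI graphs. On subdivided grids, enlarging each block by a factor of four thus raises the cost from $O(n)$ to $2^{n^{\Omega(1)}}$ under Assumption 1.
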